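\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\mc}[1]{\mathcal{#1}}
\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{prop}{\bf Proposition}
\newtheorem{definition}{\it Definition}[section]
\DeclareMathOperator*{\argmax}{\arg\!\max}

\title{Paying Only the Anchors: Making Optimal Network Engagement Stochastically Stable under Log-Linear Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how a system designer can lead the users of a social network to optimal engagement when they follow Log-Linear Learning (LLL). Paying every user for their effect on their neighbors is known to make the welfare maximizers stochastically stable. However, that scheme also pays users who would participate anyway. Its variant that pays only anchors, the users who participate at a loss, has no optimality guarantee. We show that paying anchors is enough. We consider finite network games with totally ordered actions, increasing differences, positive externalities, and unique best responses, a class that contains the network participation and resource-sharing games. For every such game, we construct a memoryless payment rule whose stochastically stable profiles are exactly the welfare maximizers. The rule uses two-hop information and three global constants, and it pays each anchor at most $1+\eta$ times their loss, for any prescribed $\eta\in(0,1]$. When the maximizer is unique, no rule with nonnegative payments selects it for less than the total loss of its anchors. Our second contribution is a rule for a hard budget $b\geq1$. Using a few network-wide totals and the list of anchors, it never pays more than $b$ users, and it selects exactly the best profiles with at most $b$ anchors. The guarantees concern the stationary distribution at small noise, and we make no claim of fast convergence.
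\end{abstract}

\section{Introduction}
A community is worth joining only when enough of one's friends have joined it. Threshold models describe this dependence \cite{granovetter}, and in such models a few departures can unravel a large part of a network. A designer can stop the unraveling by paying \emph{anchors}, users who stay engaged although their own threshold is not met \cite{bhawalkar}. Which users should be paid, and how much? Can they be found without a map of the whole network? Will boundedly rational users then settle in the best configuration?

Luqman and Jaleel \cite{lj} studied these questions in two scenarios. In the \emph{network participation game}, a user benefits once $k$ neighbors participate. In the \emph{resource-sharing game}, a user benefits once the participating neighbors supply all the missing resources. Users revise their actions by Log-Linear Learning (LLL) \cite{blume}. The main theorem of \cite{lj}, Theorem V.1 there, adds to each participant's utility their impact on their neighbors. The result is a potential game whose stochastically stable profiles are the welfare maximizers. This design follows the marginal contribution principle (\cite{wolpert}, \cite{marden}), which appears in economics as externality pricing \cite{sandholm}.

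One issue with this guarantee is its cost. On a $k$-regular network, full participation is a strict equilibrium without any payment, yet the scheme keeps paying more than $k$ times the total welfare. The selection strategy in \cite{lj} therefore pays only anchors. For that strategy, the stable profiles are only shown to be Nash equilibria \cite[Prop.~5]{lj}, and its budget-constrained version is evaluated by simulation. The gap is real: we show that the unconstrained strategy can select the empty network when the optimum is full participation.

Our first contribution removes this trade-off. \emph{We select exactly the welfare maximizers while paying only anchors, each at most $1+\eta$ times their loss} (Theorem \ref{thm:main}). The payment to a user depends on the current actions within distance two, the same radius as in \cite{lj}. The theorem holds for every finite network game with totally ordered actions, increasing differences, positive externalities, and unique best responses. When the optimum is unique, the long-run cost is within the factor $1+\eta$ of the cost of any rule with nonnegative payments that selects it, even a rule designed with full knowledge of the network (Prop.~\ref{prop:cost}). A potential game cannot give this result: on suitable trees, no anchor-only rule of bounded radius both yields an exact potential game and selects the optimum (Prop.~\ref{prop:tree}).

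Our second contribution is a guarantee under a hard budget. For the same games and every $b\geq1$, we give a rule that pays at most $b$ users at all times and selects exactly the best profiles with at most $b$ anchors (Theorem \ref{thm:budget}). It needs three network-wide totals and the list of anchors in addition to two-hop information. In the participation game, with the number of participants as the objective, the selected profiles are the optimal anchored $k$-cores of \cite{bhawalkar}.

These improvements have a price. The designer must know the number of users, a lower bound on payoff gaps, and bounds on the objective. The local utilities must be known accurately, and our rules need smaller noise than the scheme in \cite{lj}. As in \cite{lj}, the guarantees are about the stationary distribution and not about convergence time.

Several lines of work are close to ours. Monderer and Tennenholtz \cite{mt} determined the least realized payment that makes a given profile dominant, and Zhang \emph{et al.} \cite{zhang} steered no-regret learners to equilibria with vanishing average payments. The idea of realized payments that just cover the gains from deviating is found in \cite{mt}. In both works the designer knows the whole game, as it does in the reward-based control of threshold networks in \cite{riehl}. Como, Durand, and Fagnani \cite{como} searched for optimal seed sets in supermodular games with a reversible chain on a constrained family of profiles. Their chain is an algorithm run by the designer, whereas ours must be induced in the users by payments. Reversible dynamics in which a site may flip only while it has few occupied neighbors go back to Fredrickson and Andersen \cite{fa}, and the chain underlying Theorem \ref{thm:main} is of a similar kind.

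The paper is organized as follows. Section \ref{sec:setup} fixes notation. Section \ref{sec:games} defines the games and analyzes their order structure. Section \ref{sec:stability} shows why designs based on marginal contributions or potentials fail when only anchors are paid. Section \ref{sec:design} presents the two payment rules, and Section \ref{sec:conclusion} concludes.

\section{Setup}\label{sec:setup}
The players $\mc V=\{1,\ldots,n\}$ are the nodes of an undirected graph. Player $i$ has neighborhood $\mc N_i$ and closed neighborhood $\mc N[i]=\mc N_i\cup\{i\}$. Each player chooses an engagement level in $\{0,\ldots,m-1\}$, where $m\geq2$, and we put $N=nm$. The set $\mc A$ of profiles $\sigma=(\sigma_i,\sigma_{-i})$ is ordered coordinatewise. The utility $U_i(\sigma)$ depends only on the actions in $\mc N[i]$. The \emph{welfare} is
\[
\Phi(\sigma)=\sum_{i\in\mc V}U_i(\sigma),
\]
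and $M>0$ is any upper bound on $\max\Phi-\min\Phi$.

A \emph{payment rule} is a family of functions $p_i:\mc A\to[0,\infty)$. Payments thus depend on the current profile and not on the history or the noise. Under LLL with noise $T>0$, each step proceeds as follows:
\begin{itemize}
\item A player $i$ is drawn uniformly, and all other actions stay fixed.
\item Player $i$ chooses action $a$ with probability proportional to $\exp\big((U_i+p_i)(a,\sigma_{-i})/T\big)$.
\end{itemize}
This defines an irreducible Markov chain with transition matrix $P$ and stationary distribution $\mu_T$. A profile $\sigma$ is \emph{stochastically stable} if $\lim_{T\to0}\mu_T(\sigma)>0$. For sets of profiles, let
\[
J(\mc X,\mc Y)=\sum_{x\in\mc X,\,y\in\mc Y}\mu_T(x)P(x,y).
\]
Stationarity gives the flow balance $J(\mc X,\mc X^c)=J(\mc X^c,\mc X)$.

The game with payments is an \emph{exact potential game} if there is a function $Q$ such that every unilateral change by a player $i$ changes $U_i+p_i$ and $Q$ by the same amount. In that case $\mu_T$ is proportional to $e^{Q/T}$, so the stochastically stable profiles are the maximizers of $Q$ (\cite{blume}, \cite{marden}).

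\section{Network Engagement Games}\label{sec:games}
We work with the following class of games.

\begin{definition}\label{def:game}
The game is an \emph{engagement game} with gap $\gamma>0$ if the following hold for every player $i$.
\begin{itemize}
\item[(A1)] For $a>a'$, the difference $U_i(a,\sigma_{-i})-U_i(a',\sigma_{-i})$ is nondecreasing in $\sigma_{-i}$.
\item[(A2)] For each $a$, $U_i(a,\sigma_{-i})$ is nondecreasing in $\sigma_{-i}$.
\item[(A3)] For each $\sigma_{-i}$, one action $B_i(\sigma_{-i})$ gives utility at least $\gamma$ more than every other action.
\end{itemize}
\end{definition}
Since the game is finite, (A3) holds for some $\gamma$ whenever best responses are unique. The two games of \cite{lj} are examples with $m=2$, $U_i(0,\sigma_{-i})=0$, and a benefit $\alpha>0$.

\subsection{Network Participation Game}
Assume that no node is isolated, and let $d_i$ be the number of participating neighbors of $i$. For a threshold $k\geq1$,
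\[
U_i(1,\sigma_{-i})=\begin{cases}(d_i-k)/|\mc N_i| & d_i<k,\\ \alpha & d_i\geq k.\end{cases}
\]
This is an engagement game with $\gamma=\min\{\alpha,1/n\}$ and $M=n(\alpha+k)$.

\subsection{Network Resource Sharing Game}
Each player owns a nonempty subset of $r$ resources. Let $L_i$ be the set of resources owned in $\mc N[i]$, and let $r_i$ be the number of resources owned by $i$ and the participating neighbors of $i$. Then
\[
U_i(1,\sigma_{-i})=\begin{cases}(r_i-r)/|L_i| & r_i<r,\\ \alpha & r_i=r.\end{cases}
\]
This is an engagement game with $\gamma=\min\{\alpha,1/r\}$ and $M=n(\alpha+r)$.

\subsection{Analysis}
Best responses and equilibria refer to the game without payments. Write
\[
\sigma^{[i]}=(B_i(\sigma_{-i}),\sigma_{-i}),\qquad \ell_i(\sigma)=U_i(\sigma^{[i]})-U_i(\sigma).
\]
We call $\ell_i(\sigma)$ the \emph{loss} of $i$. It is zero at the best response and at least $\gamma$ otherwise.

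\begin{definition}
Player $i$ is an \emph{anchor} at $\sigma$ if $\sigma_i>B_i(\sigma_{-i})$, and \emph{lags} at $\sigma$ if $\sigma_i<B_i(\sigma_{-i})$. The set of anchors is $A(\sigma)$. A profile is \emph{closed} if no player lags. A payment rule is \emph{anchor-only} if $p_i(\sigma)=0$ whenever $i\notin A(\sigma)$.
\end{definition}
In the two games above, an anchor is a participant with negative utility. A lagging player is a non-participant who would gain by joining.

The first part of the next proposition is classical \cite{topkis}. The second part extends the peeling procedure for the $k$-core.

\begin{prop}\label{prop:order}
In an engagement game, the following hold.
\begin{enumerate}
\item Each $B_i$ is nondecreasing, and there is a greatest pure Nash equilibrium $\kappa$.
\item Let $\mc C$ be the set of closed profiles $\sigma\geq\kappa$. If $\sigma\in\mc C\setminus\{\kappa\}$, then $A(\sigma)\neq\emptyset$, and $\sigma^{[i]}\in\mc C$ for every $i\in A(\sigma)$.
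\item If $\sigma\notin\mc C$, there is a profile $\sigma'\geq\sigma$ with $\Phi(\sigma')>\Phi(\sigma)$ and $A(\sigma')\subseteq A(\sigma)$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
1) Suppose that $\sigma_{-i}\leq\sigma'_{-i}$ and $a=B_i(\sigma_{-i})>a'=B_i(\sigma'_{-i})$. The difference in (A1) is then positive at $\sigma_{-i}$ and negative at $\sigma'_{-i}$, a contradiction. Now iterate the map $(B_1,\ldots,B_n)$ from the top profile $\bar\sigma=(m-1,\ldots,m-1)$. By monotonicity, the iterates are nonincreasing and stay above every equilibrium. They stop at a fixed point, which is $\kappa$.

2) A closed profile without anchors is an equilibrium, so it equals $\kappa$ if it lies in $\mc C$. Let $i\in A(\sigma)$. Lowering the action of $i$ raises no best response, so $\sigma^{[i]}$ is closed. Also, $B_i(\sigma_{-i})\geq B_i(\kappa_{-i})=\kappa_i$, so $\sigma^{[i]}\geq\kappa$.

3) If a player $i$ lags, take $\sigma'=\sigma^{[i]}$. Otherwise $\sigma\not\geq\kappa$, and we take the coordinatewise maximum of $\sigma$ and $\kappa$. In both cases some action is raised, and each player $j$ whose action is raised satisfies
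\[
\sigma'_j\leq B_j(\sigma'_{-j}),\qquad U_j(\sigma')>U_j(\sigma_j,\sigma'_{-j}).
\]
This is immediate in the first case. In the second, $\sigma'_j=\kappa_j$ is the best response to $\kappa_{-j}\leq\sigma'_{-j}$, so it follows from part 1) and (A1). By (A2), these players gain and no other player loses, so $\Phi$ increases. They are not anchors at $\sigma'$. No other player becomes an anchor, because no best response falls.
\end{IEEEproof}

In the participation game, $\kappa$ is the indicator of the $k$-core. Part 3) shows that all welfare maximizers lie in $\mc C$, and part 2) shows that $\mc C$ is connected by moves that anchor payments can influence.

Given an anchor-only rule, put $v_i=p_i-\ell_i$. This differs from $U_i+p_i$ by a function of $\sigma_{-i}$. Hence, if $\sigma$ and $\sigma'$ differ exactly in the action of $i$,
\begin{equation}\label{eq:P}
P(\sigma,\sigma')=\frac{e^{v_i(\sigma')/T}}{nZ_i},\qquad Z_i=\sum_{a}e^{v_i(a,\sigma_{-i})/T}.
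\end{equation}
We have $v_i=0$ at the best response, so $Z_i\geq1$. We also have $v_i\leq-\gamma$ whenever $i$ lags.

\section{Stochastic Stability Analysis of Marginal Contribution Designs}\label{sec:stability}
In the participation game, the main theorem of \cite{lj} pays every player
\begin{equation}\label{eq:I}
I_i(\sigma)=\sum_{j\in\mc N_i}\big[U_j(\sigma)-U_j(0,\sigma_{-i})\big],
\end{equation}
which makes $\Phi$ an exact potential. We examine three natural ways to adapt this design to anchors, and each of them fails.

\subsection{Radius CoRadius Bound}
We use an elementary form of the Radius-CoRadius argument of Ellison \cite{ellison}.

\begin{prop}\label{prop:escape}
Let $\mc X\subseteq\mc A$. Suppose that from each profile in $\mc X$, the chain leaves $\mc X$ in one step with probability at most $\rho$. Suppose also that from each profile outside $\mc X$, it visits $\mc X$ within $h$ steps with probability at least $q>0$. Then $\mu_T(\mc X^c)\leq h\rho/q$.
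\end{prop}
\begin{IEEEproof}
Start the chain from $\mu_T$. With probability at least $q\mu_T(\mc X^c)$, one of the first $h$ steps goes from $\mc X^c$ to $\mc X$. Each step does so with probability $J(\mc X^c,\mc X)=J(\mc X,\mc X^c)\leq\rho$.
\end{IEEEproof}

\subsection{Complete Network}
The unconstrained selection strategy of \cite{lj} pays $I_i(\sigma)$ if $U_i(\sigma)\leq0<U_i(\sigma)+I_i(\sigma)$, and nothing otherwise.

\begin{prop}\label{prop:clique}
Consider the participation game on the complete graph with $k+1$ nodes, where $k\geq2$ and $\alpha\leq1$. Full participation is the unique welfare maximizer, but under this strategy the empty profile is the only stochastically stable one.
\end{prop}
\begin{IEEEproof}
Only full participation gives every player the largest utility $\alpha$. A player who joins $j<k$ participants has $U_i=(j-k)/k$ and $I_i=j/k$. The utility of joining $j$ participants, including payment, is therefore
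\[
u_j=\begin{cases}(j-k)/k & 0\leq j\leq k/2,\\ (2j-k)/k & k/2<j<k,\\ \alpha & j=k.\end{cases}
\]
Thus $Q_s=u_0+\cdots+u_{s-1}$ is an exact potential, where $s$ is the number of participants. It strictly decreases and then strictly increases, so it is maximal only at an endpoint. We have $u_0+u_k=\alpha-1\leq0$, and $u_j+u_{k-j}=(j-k)/k<0$ for $k/2<j<k$. For even $k$, the remaining term is $u_{k/2}=-1/2$. Hence $Q_{k+1}<0=Q_0$.
\end{IEEEproof}

\subsection{Line Network}
A second idea is to cancel the loss and add a small multiple of the marginal contribution:
\begin{equation}\label{eq:naive}
p_i(\sigma)=\ell_i(\sigma)+\varepsilon\big[\Phi(\sigma)-\Phi(\sigma^{[i]})\big].
\end{equation}
Offered for every action, this would make $\varepsilon\Phi$ an exact potential, but it would also pay lagging users to stay out. Offered only to anchors, it fails.

To see this, take three players on a line, with $m=2$ and zero utility for staying out. An end player always gets $-1$ from participating. The middle player gets $1$ if both ends participate and $-5$ otherwise. The empty profile has welfare $0$, and the full profile has welfare $-1$. Let $0<\varepsilon\leq1/5$. At the full profile an end player has $v_i=5\varepsilon$, so the chain leaves with probability at most $e^{-5\varepsilon/T}$. An end player who joins always has $v_i\geq-\varepsilon$. Letting the ends join first, we reach the full profile within three steps with probability at least $6^{-3}e^{-2\varepsilon/T}$. By Prop.~\ref{prop:escape}, the full profile is the only stochastically stable one. The cause is an irreversible move: the middle player joins freely and cannot be induced to leave.

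\subsection{Tree Network}
One might look for a better potential function. The next result rules this out for rules of any fixed radius.

\begin{prop}\label{prop:tree}
Consider the participation game on the complete $k$-ary tree of depth at least two, where $k\geq3$ and $\alpha\leq(k-1)(k-2)/(k+1)$. Suppose that an anchor-only rule yields an exact potential game, and that the payment to the root does not depend on the actions of the leaves. Then no welfare maximizer is stochastically stable.
\end{prop}
\begin{IEEEproof}
We first show that the empty profile is the only maximizer. Consider a connected component of the participants. A single participant has negative utility. A larger component is a tree. If $q$ of its nodes have at least $k$ neighbors in it, then at least $(k-2)q+2$ of its nodes have exactly one. Since $|\mc N_i|\leq k+1$, its welfare is at most
\[
q\alpha-\big((k-2)q+2\big)\frac{k-1}{k+1}<0 .
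\]

Let $Q$ be a potential and $o$ the root. Take a profile $\sigma$ in which all leaves participate, and let the absent players other than $o$ join in order of decreasing depth. Each of them finds $k$ participating children, is unpaid, and gains exactly $\alpha$, whatever the root does. Therefore $Q(1,\sigma_{-o})-Q(0,\sigma_{-o})$ has the same value as when all other players participate, namely $\alpha$. Neither the utility of the root nor its payment depends on the leaves, so the difference is $\alpha$ at every profile. The root thus participates in every maximizer of $Q$.
\end{IEEEproof}

\section{Game Design with Anchor-Only Payments}\label{sec:design}
We now take the perspective of the designer, called the Principal Agent (PA) in \cite{lj}. By Prop.~\ref{prop:tree}, the PA cannot rely on a potential for the whole game. Our first rule keeps the users almost always inside $\mc C$, where the dynamics can be made reversible.

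\subsection{Unconstrained Anchor Selection}
Fix $\eta\in(0,1]$, and set
\[
\delta=\frac{\eta\gamma}{2n},\qquad \varepsilon=\frac{\delta}{4M}.
\]
Players outside $A(\sigma)$ are not paid. An anchor $i$ receives
\begin{equation}\label{eq:rule}
p_i(\sigma)=\ell_i(\sigma)+\begin{cases}-\delta & \text{if some } j\in\mc N_i\text{ lags},\\ \varepsilon[\Phi(\sigma)-\Phi(\sigma^{[i]})] & \text{otherwise.}\end{cases}
\end{equation}
The first case is the only change from (\ref{eq:naive}). It slightly \emph{discourages} an anchor from starting a cascade. Cascades remain frequent enough to build $\kappa$, but they become too rare to bias the comparison among the profiles of $\mc C$.

\begin{thm}\label{thm:main}
Consider an engagement game in which all players follow LLL under the rule (\ref{eq:rule}).
\begin{enumerate}
\item The rule is anchor-only, and $0\leq p_i\leq(1+\eta)\ell_i$. The payment to $i$ is determined by $\delta$, $\varepsilon$, the utility functions in $\mc N[i]$, and the actions within distance two of $i$.
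\item Let $\pi_T$ be the distribution on $\mc C$ proportional to $e^{\varepsilon\Phi/T}$. For every $T>0$,
\[
\|\mu_T-\pi_T\|_{\rm TV}\leq4N^{N+2}e^{-\delta/(2T)}.
\]
\item As $T\to0$, $\mu_T$ converges to the uniform distribution on $\argmax_{\sigma\in\mc A}\Phi(\sigma)$. In particular, the stochastically stable profiles are exactly the welfare maximizers.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
For an anchor, $-\delta\leq v_i\leq\varepsilon M=\delta/4$ and $\delta\leq\eta\gamma\leq\eta\ell_i$. This gives the bounds in 1). Only the players in $\mc N[i]$ contribute to $\Phi(\sigma)-\Phi(\sigma^{[i]})$, and whether $j\in\mc N_i$ lags depends only on the actions in $\mc N[j]$. This proves 1). We also note that
\begin{equation}\label{eq:Z}
1\leq Z_i\leq me^{\delta/(4T)}.
\end{equation}
We prove 2) in three steps.

\emph{Step 1: The profile is almost always above $\kappa$.} Let $\mc U=\{\sigma:\sigma\geq\kappa\}$. If $\sigma\in\mc U$, then $B_i(\sigma_{-i})\geq\kappa_i$, so a player who moves below $\kappa_i$ lags. There are at most $nm$ such moves. By (\ref{eq:P}), the chain leaves $\mc U$ with probability at most $me^{-\gamma/T}$.

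From any profile, at most $n$ moves to the action $m-1$ lead to $\bar\sigma\in\mc U$. A player at that action does not lag and so has $v_i\geq-\delta$. By (\ref{eq:Z}), each of these moves has probability at least $e^{-5\delta/(4T)}/N$. Since $\gamma\geq2n\delta$, Prop.~\ref{prop:escape} gives
\begin{align}
\mu_T(\mc U^c)&\leq N^{n+1}e^{-(\gamma-5n\delta/4)/T}\nonumber\\
&\leq N^{n+1}e^{-\delta/(2T)}.\label{eq:step1}
\end{align}

\emph{Step 2: The profile is almost always closed.} Let $\mc X$ be the set of closed profiles, and suppose that $i$ moves from $\sigma\in\mc X$ to $\sigma'\notin\mc X$. If $i$ lags at $\sigma'$, then $v_i(\sigma')\leq-\gamma\leq-\delta$. Otherwise some $j\neq i$ lags at $\sigma'$, so the best response of $j$ has risen. This forces $j\in\mc N_i$ and $\sigma'_i>\sigma_i\geq B_i(\sigma_{-i})$. Then $i$ is an anchor at $\sigma'$ with a lagging neighbor, and $v_i(\sigma')=-\delta$. Hence the chain leaves $\mc X$ with probability at most $me^{-\delta/T}$.

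At a profile outside $\mc X$, a lagging player $i$ is drawn and chooses a maximizer of $v_i(\cdot,\sigma_{-i})$ with probability at least $1/N$. That action has $v_i\geq0$, so it is at least $B_i(\sigma_{-i})$, and the move raises $\sigma_i$. After at most $N$ such moves, the profile is closed. By Prop.~\ref{prop:escape},
\begin{equation}\label{eq:step2}
\mu_T(\mc X^c)\leq N^{N+2}e^{-\delta/T}.
\end{equation}

\emph{Step 3: Comparison on $\mc C=\mc U\cap\mc X$.} By the previous steps, every move out of $\mc C$ has $v_i\leq-\delta$. Therefore
\begin{equation}\label{eq:leak}
J(\mc C^c,\mc C)=J(\mc C,\mc C^c)\leq me^{-\delta/T}.
\end{equation}
At $\sigma\in\mc C$ nobody lags, so every player has
\[
v_i(\sigma)=\varepsilon[\Phi(\sigma)-\Phi(\sigma^{[i]})].
\]
Both $\sigma^{[i]}$ and $Z_i$ depend only on $\sigma_{-i}$. It follows from (\ref{eq:P}) that $c(x,y)=\pi_T(x)P(x,y)$ is symmetric in $x,y\in\mc C$. Moreover, $\pi_T\geq m^{-n}e^{-\delta/(4T)}$ on $\mc C$. With (\ref{eq:Z}), this gives, for $\sigma\in\mc C$ and $i\in A(\sigma)$,
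\begin{equation}\label{eq:cond}
c(\sigma,\sigma^{[i]})\geq m^{-n}N^{-1}e^{-\delta/(2T)}.
\end{equation}

Define $f=\mu_T/\pi_T$ on $\mc C$. Take $x,y\in\mc C$ with $f(x)>f(y)$, and let $\mc L=\{z\in\mc C:f(z)\geq f(x)\}$. Flow balance for $\mc L$ and (\ref{eq:leak}) give
\begin{multline*}
\sum_{z\in\mc L,\;z'\in\mc C\setminus\mc L}c(z,z')\,[f(z)-f(z')]\\
=J(\mc C^c,\mc L)-J(\mc L,\mc C^c)\leq me^{-\delta/T}.
\end{multline*}
All terms of the sum are nonnegative, so $c(x,y)[f(x)-f(y)]\leq me^{-\delta/T}$. By (\ref{eq:cond}),
\[
|f(\sigma)-f(\sigma^{[i]})|\leq N^{n+2}e^{-\delta/(2T)}
\]
for $\sigma\in\mc C$ and $i\in A(\sigma)$. By Prop.~\ref{prop:order}, at most $N$ such steps lead from any profile of $\mc C$ to $\kappa$. Hence
\[
\max f-\min f\leq2N^{n+3}e^{-\delta/(2T)}.
\]
Since $\max f\geq\sum_{\sigma\in\mc C}\pi_T(\sigma)f(\sigma)=\mu_T(\mc C)$,
\begin{align*}
\|\mu_T-\pi_T\|_{\rm TV}&=\sum_{\sigma\in\mc C}\pi_T(\sigma)\max\{1-f(\sigma),0\}\\
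&\leq\mu_T(\mc C^c)+\max f-\min f .
\end{align*}
Adding (\ref{eq:step1}) and (\ref{eq:step2}), and using $n+1\leq N$, we obtain 2).

Finally, $\pi_T$ converges to the uniform distribution on the maximizers of $\Phi$ over $\mc C$. By Prop.~\ref{prop:order}, these are the maximizers over $\mc A$, which proves 3).
\end{IEEEproof}

In the participation game, the two cases of (\ref{eq:rule}) have a simple form.
\begin{itemize}
\item The first case applies when a non-participating neighbor of $i$ has at least $k$ participating neighbors. This test is the only local information that (\ref{eq:I}) does not use, and it can be read from the contact lists of nearby participants.
\item In the second case, the anchor receives $-U_i+\varepsilon(U_i+I_i)$.
\end{itemize}
Part 2) also applies at positive noise. For any $g>0$, the stationary probability that welfare is more than $g$ below its maximum is at most
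\[
m^ne^{-\varepsilon g/T}+4N^{N+2}e^{-\delta/(2T)}.
\]
For fixed $\alpha$, $k$, $\eta$, and $g$, noise that is inverse polynomial in $n$ makes this probability small.

\subsection{Budget Constrained Anchor Selection}
Suppose now that the PA may pay at most $b\geq1$ players at any profile. Let the objective $F$ be either the welfare $\Phi$ or the total engagement $\sum_i\sigma_i$. The profiles we wish to select form the set
\[
\mc M=\argmax\{F(\sigma):|A(\sigma)|\leq b\}.
\]
Let $\hat F$ be an increasing affine function of $F$ with values in $(0,1]$. Any prior bounds on $F$ provide one. For $\eta\in(0,1]$, define
\[
\Psi(\sigma)=\begin{cases}\eta\gamma\hat F(\sigma) & \sigma\text{ is closed and }|A(\sigma)|\leq b,\\ 0 & \text{otherwise.}\end{cases}
\]
Let $D(\sigma)$ consist of the $\min\{b,|A(\sigma)|\}$ anchors with the smallest indices. The PA pays
\begin{equation}\label{eq:ruleb}
p_i(\sigma)=\begin{cases}\ell_i(\sigma)+\Psi(\sigma)-\Psi(\sigma^{[i]}) & i\in D(\sigma),\\ 0 & \text{otherwise.}\end{cases}
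\end{equation}
To evaluate this rule, the PA keeps the list of anchors and three totals: $F$, the number of anchors, and the number of lagging players. A revision by $i$ changes them only through $\mc N[i]$, so two-hop information suffices to update them.

\begin{thm}\label{thm:budget}
Consider an engagement game with $b\geq1$ in which all players follow LLL under the rule (\ref{eq:ruleb}). The rule is anchor-only, pays at most $b$ players at every profile, and satisfies $0\leq p_i\leq(1+\eta)\ell_i$. The set of stochastically stable profiles is exactly $\mc M$.
\end{thm}
\begin{IEEEproof}
The claims about payments follow from $|D(\sigma)|\leq b$ and $0\leq\Psi\leq\eta\gamma$. The set $\mc M$ is nonempty because $\kappa$ has no anchors. The profile $\sigma'$ in part 3) of Prop.~\ref{prop:order} strictly improves both objectives and adds no anchor. Hence $\mc M\subseteq\mc C$, and so $\mc M=\argmax\Psi$. Put $w=e^{\Psi/T}\geq1$, and for $x\neq y$ put $c(x,y)=w(x)P(x,y)$.

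\emph{Step 1: The chain is nearly reversible.} Call $i$ \emph{aligned} at $\sigma$ if $\sigma_i=B_i(\sigma_{-i})$ or $i\in D(\sigma)$. Define
\[
g_i(\sigma)=e^{[v_i(\sigma)+\Psi(\sigma^{[i]})]/T},\qquad Y_i=\sum_a g_i(a,\sigma_{-i}).
\]
If $i$ is aligned, then $g_i(\sigma)=w(\sigma)$. Otherwise $i$ lags or is an unpaid anchor. Then $\Psi(\sigma)=0$ and $v_i(\sigma)\leq-\gamma$, so $g_i(\sigma)\leq1=w(\sigma)$. Since $i$ is aligned at $\sigma^{[i]}$, we have $Y_i\geq1$, and thus $Y_i\geq w(\sigma)$ in both cases. If $x$ and $y$ differ exactly in the action of $i$, then (\ref{eq:P}) gives
\begin{equation}\label{eq:cb}
c(x,y)=\frac{w(x)\,g_i(y)}{nY_i}.
\end{equation}
If $i$ is aligned at both profiles, this is symmetric. If $i$ is not aligned at one of them, say $y$, then $c(x,y)\leq w(x)/Y_i\leq1$ and $c(y,x)=P(y,x)\leq1$. Therefore, for all $x\neq y$,
\begin{equation}\label{eq:asym}
c(y,x)\leq c(x,y)+1 .
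\end{equation}

\emph{Step 2: A comparison along paths.} Call $(x,y)$ a \emph{strong arc} if $c(x,y)\geq1/N$. Write $x\Rightarrow y$ if a possibly empty path of strong arcs leads from $x$ to $y$. Let $f=\mu_T/w$. We claim that
\begin{equation}\label{eq:compare}
x\Rightarrow y\quad\text{implies}\quad f(x)\leq Kf(y),
\end{equation}
where $K=(1+Nm^{2n})^{m^n}$ does not depend on $T$.

Let $t>t'$ be consecutive values of $f$, and let $\mc L=\{z:f(z)\geq t\}$. Let $S$ be the sum of $c(z,z')$ over $z\in\mc L$ and $z'\notin\mc L$. Flow balance and (\ref{eq:asym}) give
\[
tS\leq J(\mc L,\mc L^c)=J(\mc L^c,\mc L)\leq t'(S+m^{2n}).
\]
If a strong arc leaves $\mc L$, then $S\geq1/N$, and so $t\leq(1+Nm^{2n})t'$. A path from $x$ to $y$ leaves every such set $\mc L$ that contains $x$ but not $y$. Since $f$ has at most $m^n$ values, (\ref{eq:compare}) follows.

\emph{Step 3: Reachability.} We first show that
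\begin{equation}\label{eq:move}
x\Rightarrow y\ \text{ if }x_{-i}=y_{-i}\text{ and $i$ is aligned at }y .
\end{equation}
Among the profiles $(a,y_{-i})$ at which $i$ is aligned, let $z$ maximize $w$. Then $Y_i\leq mw(z)$. By (\ref{eq:cb}), $c(x,z)\geq w(x)/N$ if $x\neq z$, and $c(z,y)\geq w(y)/N$ if $z\neq y$. This proves (\ref{eq:move}).

Now start from any profile $x$, and repeatedly lower an anchor to their best response. By (\ref{eq:move}), $x\Rightarrow\nu$ for some profile $\nu$ without anchors.

Next, we show that $\nu\Rightarrow\tau$ for every $\tau$ with $\tau_i\in\{\nu_i,m-1\}$ for all $i$. We use induction on the number of coordinates in which $\tau$ and $\nu$ differ. Let $\tau\neq\nu$. If $\tau$ has an anchor, choose $i\in D(\tau)$, which is possible because $b\geq1$. Then
\[
\tau_i>B_i(\tau_{-i})\geq B_i(\nu_{-i})\geq\nu_i .
\]
If $\tau$ has no anchor, choose any $i$ with $\tau_i=m-1>\nu_i$. This player plays the best response. In both cases $i$ is aligned at $\tau$ and $\tau_i\neq\nu_i$. Thus $\nu\Rightarrow(\nu_i,\tau_{-i})\Rightarrow\tau$. In particular, $\nu\Rightarrow\bar\sigma$, and $\bar\sigma\in\mc C$.

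Finally, let $\sigma\in\mc C\setminus\{\kappa\}$. By Prop.~\ref{prop:order}, there is $i\in D(\sigma)$, and $\sigma^{[i]}\in\mc C$. Player $i$ is aligned at both $\sigma$ and $\sigma^{[i]}$, so each is reachable from the other. By induction on $\sum_j\sigma_j$, every profile of $\mc C$ reaches $\kappa$ and is reached from it. We conclude that $x\Rightarrow y$ for all $x\in\mc A$ and $y\in\mc C$.

\emph{Step 4: Conclusion.} For $x\in\mc A$ and $y\in\mc M$, (\ref{eq:compare}) now gives
\[
\mu_T(x)\leq Ke^{[\Psi(x)-\Psi(y)]/T}\mu_T(y).
\]
If $x\notin\mc M$, the right side tends to zero as $T\to0$. Summing over all $x$ gives $\mu_T(y)\geq1/(Km^n)$ for every $T$.
\end{IEEEproof}

In the participation game with $F=\sum_i\sigma_i$, the set $\mc M$ consists of the largest groups in which all but at most $b$ members have $k$ neighbors in the group. These are the optimal anchored $k$-cores. Finding one is NP-hard for $k\geq3$ \cite{bhawalkar}, so fast convergence should not be expected in general.

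The assumption $b\geq1$ cannot be dropped. For $k=2$, nobody is paid in Prop.~\ref{prop:clique}, and LLL selects the empty profile although the optimum has no anchors.

\subsection{Analysis of the Cost}
It remains to show that the payments in Theorem \ref{thm:main} are nearly the least possible. The next bound is the analog, for stochastic stability, of the lower bound in \cite{mt}. It covers rules that pay non-anchors and rules that depend on the entire game.

\begin{prop}\label{prop:cost}
Consider an engagement game in which no two welfare maximizers differ in the action of exactly one player. Let $p$ be any payment rule under which all stochastically stable profiles maximize welfare. Then $p_i(\sigma)>\ell_i(\sigma)$ for every stochastically stable $\sigma$ and every $i\in A(\sigma)$.
\end{prop}
\begin{IEEEproof}
Suppose that $p_i(\sigma)\leq\ell_i(\sigma)$. Since payments are nonnegative, $(U_i+p_i)(\sigma^{[i]})\geq(U_i+p_i)(\sigma)$. Hence some action $a\neq\sigma_i$ maximizes $(U_i+p_i)(\cdot,\sigma_{-i})$. The chain moves from $\sigma$ to $(a,\sigma_{-i})$ with probability at least $1/N$, so $\mu_T(a,\sigma_{-i})\geq\mu_T(\sigma)/N$. Both profiles are then stochastically stable, and so both maximize welfare, a contradiction.
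\end{IEEEproof}

Suppose that the maximizer $\sigma^*$ is unique, and let $\Lambda=\sum_{i\in A(\sigma^*)}\ell_i(\sigma^*)$. As $T\to0$, every rule that selects $\sigma^*$ spends at least $\Lambda$ per step, and the rule (\ref{eq:rule}) spends at most $(1+\eta)\Lambda$. For the participation game on a $k$-regular network, the scheme (\ref{eq:I}) spends $n(k\alpha+1)$ per step in this limit, whereas (\ref{eq:rule}) spends nothing.

\section{Conclusions}\label{sec:conclusion}
We studied incentive design under LLL for engagement games, which satisfy (A1)--(A3) and include the network participation and resource-sharing games.
\begin{itemize}
\item We showed that the anchor selection strategy of \cite{lj} can miss the optimum entirely, and that anchor-only rules of bounded radius cannot always select it through an exact potential game.
\item We constructed a two-hop, anchor-only rule whose stochastically stable profiles are exactly the welfare maximizers. When the maximizer is unique, its long-run cost is within a factor $1+\eta$ of the least possible.
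\item For every budget $b\geq1$, we constructed a rule that uses network-wide totals and the list of anchors, never pays more than $b$ users, and selects exactly the best profiles with at most $b$ anchors.
\end{itemize}
Two questions remain open. The first is whether a local anchor-only rule can select the optimum with constants that do not depend on the size of the network. The second is on which networks such a rule can converge in polynomial time.

\end{document}
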